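# Unbiased Estimators That Outperform the Sample Average for Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a known average can be turned into an unbiased estimator whose variance never exceeds that of the plain sample average, whatever the distribution. For $m$ samples of an average-free variable, $\overline{x^n}$ can be outperformed in this sense if and only if $n$ is odd and $n<2^m$. The better estimator is an explicit polynomial. For an arbitrary target $\langle f\rangle$ and one known average $\langle g\rangle=0$, we give a necessary and sufficient condition. It is a pointwise inequality between $f$ and $g$, whose exponent fixes the least sample size within a factor of two. Whenever it holds, we find the exact asymptotic variance attainable by estimators that never do harm. For $\overline{x^3}$, the full Gaussian gain of $5/2$ is reached in the limit, without a loss for any distribution or sample size. For several known averages, necessary and sufficient conditions are given for polynomials on compact semialgebraic sets and for homogeneous polynomials of an average-free vector.

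**Index Terms:** admissibility, control variates, cumulant, higher moments, Stein phenomenon, unbiased estimation.

## I. Introduction

Some averages of a random signal are known before it is measured. The output of an AC-coupled amplifier is average-free, a likelihood ratio has mean one, and a control variate in a simulation has a known mean by design. Such knowledge ought to help in estimating the averages that are not known.

The third cumulant of an average-free variable shows how delicate this is. Its obvious estimator from $m$ samples is $\overline{x^3}$, where the overline denotes the sample mean. Schefczik and Hägele [1] observed that, for nearly Gaussian data and $m\ge5$, this estimator is noisier than Fisher's $k_3$ [2], which ignores the known mean. They derived a Gauss-optimal estimator that lowers the variance by a factor of up to $5/2$. Adapting estimators to the signal in this way has since been proposed for polyspectral software [3].

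That gain rests on an assumption about the very distribution being measured. For a signal with values $\pm1$ and large $m$, the Gauss-optimal estimator has four times the variance of $\overline{x^3}$. We will see that the unbiased estimator

$$
\frac{(m+1)\,\overline{x^3}-2m\,\overline{x^2}\,\overline{x}}{m-1},\qquad m\ge3, \tag{1}
$$

is at least as good as $\overline{x^3}$ for *every* average-free distribution. This raises three questions. Which sample averages can be improved for all distributions at once? How many samples are needed? How much can be gained?

Without prior knowledge, the sample average is the best unbiased estimator [4]. Hoeffding [5] described all symmetric unbiased estimators when some averages are known, and N. I. Fisher [6] characterized those that have uniformly minimal variance; see [7] for a recent account. These results do not decide whether a given estimator is uniformly beaten by another.

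Regression on the known quantities is asymptotically efficient [8], but estimating the coefficient has a price at finite $m$ [9], [10]. Mani et al. [11] recently computed that price for a cross-fitted estimator and general distributions. They found a loss when the correlation is weak and concluded that there is "no free lunch" for that estimator. In the other direction, Brown [12] and Spiess [13] obtained uniform improvements over least squares in Gaussian regression by shrinking nuisance coefficients. We are not aware of a criterion that covers all unbiased estimators and all distributions.

Here we give such a criterion. For one known average it holds on any sample space and for any target function. It reveals a Stein-type phenomenon that occurs in one dimension, without bias, and above a sharp sample size. Three samples suffice to outperform $\overline{x^7}$, and ten suffice for $\overline{x^{1023}}$, while ten do not suffice for $\overline{x^{1025}}$.

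Section II fixes the setting. Sections III and IV treat the third moment and moments of any order. Sections V and VI give the general criteria for one and for several known averages. Section VII determines the attainable variance. Table I lists some consequences.

**Table I.** Sample averages that can or cannot be outperformed by an unbiased estimator for all distributions at once.

| Known | Sample average | Can be outperformed | Theorem |
|---|---|---|---|
| $\langle x\rangle=0$ | $\overline{x^n}$, $n$ odd | iff $m>\log_2 n$ | 1 |
| $\langle x\rangle=0$ | $\overline{x^n}$, $n$ even | never | 1 |
| $\langle x\rangle=0$ | $\overline{e^x}$, $\overline{\tanh x}$ | never | 2 |
| $x>0$, $\langle x\rangle=1$ | $\overline{x\log x}$ | for all $m\ge3$ | 2 |
| $x>0$, $\langle x\rangle=1$ | $\overline{\log x}$ | never | 2 |
| $\langle x\rangle=\langle y\rangle=\langle z\rangle=0$ | $\overline{xy}$, $\overline{x^2z}$, $\overline{xyz}$ | never | 4 |
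| $\langle x\rangle=\langle y\rangle=\langle z\rangle=0$ | $\overline{x(x^2+y^2+z^2)}$ | iff $m\ge2$ | 4 |

## II. Known Averages and Safe Estimators

Let $x_1,\dots,x_m$ be independent samples from a law $P$ on a measurable space $\mathcal X$ whose points are measurable. As in [1], angle brackets denote expectations and $V$ denotes the variance. Measurable functions $f:\mathcal X\to\mathbb R$ and $g:\mathcal X\to\mathbb R^d$ are given, and we wish to estimate $\langle f\rangle$.

The model $\mathcal P$ consists of all laws with $\langle g\rangle=0$ and $\langle f^2+|g|^2\rangle<\infty$. We write

$$
C=\langle fg\rangle,\qquad \Sigma=\langle gg^{\rm T}\rangle .
$$

Both are affine in $P$. We assume that $0$ is an interior point of the convex hull of $g(\mathcal X)$. For $d=1$ this says that $g$ takes both signs. A law with finite support is called *finite*. By our assumption, any finitely many points are atoms of some finite law in $\mathcal P$ with positive definite $\Sigma$.

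An estimator $c$ is *safe* if it is unbiased and satisfies $V(c)\le V(\overline f)$ for every $P\in\mathcal P$. In terms of the correction $N=\overline f-c$, this means

$$
\langle N\rangle=0,\qquad \langle N^2\rangle\le2\langle N\overline f\rangle . \tag{2}
$$

A safe estimator *outperforms* $\overline f$ if its variance is strictly smaller for some $P$. We consider only unbiased competitors, because estimates from many small batches are commonly averaged and a bias would persist. Averaging over permutations of the samples preserves unbiasedness and cannot increase the variance. We may therefore assume that a competitor is symmetric.

Our constructions use the familiar device of sample splitting [10]. A *pilot* is a square integrable statistic $H=H(x_1,\dots,x_k)$ with values in $\mathbb R^d$. For $m>k$ it defines the unbiased estimator

$$
c_H=\overline f-\frac1m\sum_{j=k+1}^mH\cdot g(x_j). \tag{3}
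$$

Expanding the variance and using $\langle g\rangle=0$ gives

$$
mV(\overline f)-mV(c_H)=\Big(1-\frac km\Big)\Gamma(H),\qquad 
\Gamma(H)=2C\cdot\langle H\rangle-\langle H^{\rm T}\Sigma H\rangle . \tag{4}
$$

The *gain* $\Gamma$ is concave in $H$. For $d=1$ and $\Sigma>0$, put $\beta=C/\Sigma$. Then $\Gamma(H)=\Sigma\,[\beta^2-\langle(H-\beta)^2\rangle]$, so the pilot must estimate $\beta$ at least as well as the constant zero does. A comparison of this form also appears in [11].

The next lemma shows that no estimator escapes this requirement. The representation (5) is Hoeffding's [5]. Appendix A contains a proof of the version we need.

**Lemma 1.** *Let $d=1$, and let $c$ be symmetric and unbiased for all finite laws in $\mathcal P$. There is a symmetric function $h$ of $m-1$ arguments such that*

$$
c=\overline f-\frac1m\sum_{j=1}^m g(x_j)\,h\big((x_i)_{i\ne j}\big). \tag{5}
$$

*Put $u(x_3,\dots,x_m)=\int g(y)h(y,x_3,\dots,x_m)\,dP(y)$, with $u=0$ if $m=1$. For every finite $P\in\mathcal P$,*

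$$
mV(\overline f)-mV(c)=\Gamma(h)-(m-1)\langle u^2\rangle . \tag{6}
$$

*If $c$ has finite variance throughout $\mathcal P$, then (6) holds for every $P\in\mathcal P$.*

In particular, every symmetric safe estimator satisfies

$$
\langle h^2\rangle\le2\beta\langle h\rangle\qquad\text{whenever }\Sigma>0 . \tag{7}
$$

## III. Estimators for $\langle x^3\rangle$

We begin with the case that led to the question. Let $f=x^3$, $g=x$ and $m\ge2$, and consider the unbiased estimators

$$
c^{(\lambda)}=\overline{x^3}-\lambda S,\qquad 
S=\frac1{m(m-1)}\sum_{i\ne j}x_ix_j^2=\frac{m\,\overline{x^2}\,\overline x-\overline{x^3}}{m-1}.
$$

By homogeneity we may take $\langle x^2\rangle=1$. Put $D=\langle x^4\rangle-1$. In (5), $h$ is $\lambda$ times the mean square of its arguments, so (6) reads

$$
mV(\overline{x^3})-mV(c^{(\lambda)})=2\lambda(1+D)-\lambda^2\Big(1+\frac{D+\langle x^3\rangle^2}{m-1}\Big). \tag{8}
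$$

The Cauchy–Schwarz inequality gives $\langle x^3\rangle^2=\langle x(x^2-1)\rangle^2\le D$. The right side of (8) is therefore at least

$$
\lambda(2-\lambda)+2\lambda D\Big(1-\frac{\lambda}{m-1}\Big).
$$

Equality holds for two-point laws, and for these $D$ takes every value in $[0,\infty)$. Hence $c^{(\lambda)}$ is safe exactly when $0\le\lambda\le\min(2,m-1)$.

The choice $\lambda=2$ gives (1). Its scaled variance $mV$ for standard Gaussian data is $7+8/(m-1)$, compared with $15$ for $\overline{x^3}$.

The Gauss-optimal estimator of [1] corresponds to $\lambda=3(m-1)/(m+1)$, which gives the scaled variance $6(m+4)/(m+1)$ reported there. It is safe only for $m\le5$. The formula printed in [1] has $\overline{x^2}\,\overline x$ in place of $S$, which would introduce a bias $-\lambda\langle x^3\rangle/m$.

## IV. Estimators for $\langle x^n\rangle$

**Theorem 1.** *Let $\mathcal X=\mathbb R$, $g=x$ and $n\ge1$. The estimator $\overline{x^n}$ can be outperformed if and only if $n$ is odd and $n<2^m$. In that case a polynomial estimator has strictly smaller variance for every law in $\mathcal P$ except the point mass at zero.*

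We construct the estimator here. Necessity follows from Theorem 2.

For $n=1$, take $H=1$. For odd $n\ge3$, define $k$ by $2^k\le n<2^{k+1}$, so that $k<m$. The number $e=n+1-2^k$ is even and satisfies $0<e\le2^k$. Choose the pilot

$$
H=x_1^{2}\,x_2^{4}\cdots x_{k-1}^{2^{k-1}}\,x_k^{e}. \tag{9}
$$

With $\mu_j=\langle x^j\rangle$, we have

$$
\Sigma\langle H^2\rangle=\big(\mu_2\mu_4\cdots\mu_{2^{k-1}}\big)\,\mu_{2^k}\,\mu_{2e},\qquad
C\langle H\rangle=\big(\mu_2\mu_4\cdots\mu_{2^{k-1}}\big)\,\mu_{e}\,\mu_{2^k+e},
$$

where the bracket is empty for $k=1$. The exponents $2^k$ and $2e$ lie between $e$ and $2^k+e$, and both pairs have the same sum. Log-convexity of absolute moments therefore gives

$$
\langle x^2\rangle\langle H^2\rangle\le\langle x^{n+1}\rangle\langle H\rangle . \tag{10}
$$

Thus $\Gamma(H)\ge\langle x^{n+1}\rangle\langle H\rangle$, which is positive unless $x=0$ almost surely.

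For example, with three samples the estimator

$$
\tfrac13\big(x_1^7+x_2^7+x_3^7-x_1^2x_2^4x_3\big)
$$

has variance $V(\overline{x^7})-\mu_2\mu_4\mu_8/9$ for every law in $\mathcal P$. Each further sample doubles the largest exponent in (9). The next section shows that no estimator, polynomial or not, can do better than doubling.

## V. Estimators for One Known Average

Let $d=1$, with $\mathcal X$, $f$ and $g$ otherwise arbitrary. For $q\ge0$, we say that condition $(L_q)$ holds if there are $\varepsilon>0$ and a fixed sign such that

$$
\pm\,\frac{f(x)-f(y)}{g(x)-g(y)}\ \ge\ \varepsilon\,\min\{1,|g(x)g(y)|\}^{q}
\qquad\text{whenever } g(x)>0>g(y). \tag{11}
$$

There is exactly one law in $\mathcal P$ on such a pair $\{x,y\}$. For that law, the quotient in (11) is $\beta$, and $|g(x)g(y)|=\Sigma$.

**Theorem 2.** *The sample average $\overline f$ can be outperformed for some $m$ if and only if $(L_q)$ holds for some $q$. More precisely:*

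*(a) If $\overline f$ can be outperformed with $m$ samples, then $(L_q)$ holds with $q=2^{m-1}-1$.*

*(b) If $(L_q)$ holds with $q=2^r-1$ for an integer $r\ge0$, then for every $m\ge2r+1$ there is a safe estimator whose variance is strictly smaller than $V(\overline f)$ for every $P\in\mathcal P$ with $\Sigma>0$.*

If $r$ is the least integer that qualifies in (b), the least sample size thus lies between $r+1$ and $2r+1$.

*Proof of (a).* We use only that $c$ is symmetric, differs from $\overline f$ somewhere, and satisfies (2) for all finite laws in $\mathcal P$. Put $k=m-1$. The function $h$ of Lemma 1 is not identically zero. Fix a finite $P_0\in\mathcal P$ with $\Sigma_0>0$ and $\langle h^2\rangle_0>0$. By (7), $\langle h\rangle_0\ne0$ and $C_0\ne0$.

Let $Q\in\mathcal P$ be any finite law with $\Sigma_Q>0$. Denote by $a_j$ the absolute value of the expectation of $h$ when $j$ of its arguments are drawn from $P_0$ and the other $k-j$ from $Q$. The number $a_k>0$ does not depend on $Q$.

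For $t>0$, the mixture $P_t=(Q+tP_0)/(1+t)$ satisfies

$$
|\beta(P_t)|\le|\beta_Q|+t|C_0|/\Sigma_Q .
$$

Applying (7) to $P_t$ and using Jensen's inequality gives

$$
\sum_{j=0}^k\binom kj t^ja_j^2\le2|\beta(P_t)|\sum_{j=0}^k\binom kj t^ja_j .
$$

Say that $j$ *leads* at $t$ if it maximizes $t^ja_j$. Keep only that term on the left, and bound the sum on the right by $2^kt^ja_j$. With $B=2^{k+2}$, we obtain

$$
a_j\le\frac B2\Big(|\beta_Q|+\frac{t|C_0|}{\Sigma_Q}\Big)\qquad\text{if $j$ leads at $t$.} \tag{12}
$$

Now set

$$
\lambda=\min(1,\Sigma_Q)\,\min\Big(\frac1{a_k},\frac1{B|C_0|}\Big),\qquad \theta=\lambda a_k\le1 .
$$

Call $j$ *good* if it leads at some $t>0$ and $\lambda a_j\ge\theta^{2^{k-j}}$. The index $k$ is good, since it leads for large $t$. Let $j$ be the smallest good index. We claim that $a_j\le B|\beta_Q|$.

Suppose not. By (12), every $t$ at which $j$ leads satisfies

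$$
t\ge\frac{a_j\Sigma_Q}{B|C_0|}\ge\lambda a_j .
$$

So there is a least such $t$. Just below it, $j$ is overtaken by another index, which must be smaller than $j$. By continuity, some $i<j$ also leads at $t$. Then

$$
\lambda a_i=t^{\,j-i}\lambda a_j\ge(\lambda a_j)^{j-i+1}\ge\theta^{2^{k-j}(j-i+1)}\ge\theta^{2^{k-i}},
$$

because $j-i+1\le2^{j-i}$. Hence $i$ is good, a contradiction.

The claim gives

$$
B|\beta_Q|\ge\theta^{2^k}/\lambda=a_k^{2^k}\lambda^{2^k-1}.
$$

Thus $|\beta_Q|\ge\varepsilon\min(1,\Sigma_Q)^{2^k-1}$, with $\varepsilon>0$ independent of $Q$. In particular, $\beta$ never vanishes on finite laws with $\Sigma>0$. It is continuous along mixtures of such laws, so it has constant sign. Specializing to two-point laws gives (11). ∎

*Proof of (b).* We may assume the positive sign and $\varepsilon\le1$. Let $g_\pm$ be the positive and negative parts of $g$, and put $\eta_\pm=\min(1,g_\pm)$. Choose

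$$
H=\varepsilon\prod_{i=0}^{r-1}\eta_+(x_{2i+1})^{2^i}\,\eta_-(x_{2i+2})^{2^i}. \tag{13}
$$

If $\Sigma=0$, the gain is zero. Otherwise $\mu=\langle g_+\rangle=\langle g_-\rangle$ is positive, and so is $\langle H\rangle$.

Let $X_\pm$ be independent with laws $g_\pm P/\mu$, and write $E$ for expectation over them. Put $U_\pm=|g(X_\pm)|$ and $T_\pm=\min(1,U_\pm)$. Then

$$
C=\mu E[f(X_+)-f(X_-)],\qquad \Sigma=\mu E[U_++U_-].
$$

We use Chebyshev's inequality in the following form. Two nondecreasing functions of one variable are nonnegatively correlated, and the correlation is nonpositive if one of them is nonincreasing instead. Since $\min(1,U_+U_-)\ge T_+T_-$, condition (11) gives

$$
C\ge\varepsilon\mu E\big[(U_++U_-)T_+^qT_-^q\big]\ge\varepsilon\,\Sigma\,E[T_+^q]\,E[T_-^q].
$$

The ratio $T_\pm/U_\pm$ is nonincreasing in $U_\pm$, so

$$
\frac{\langle\eta_\pm^{q+1}\rangle}{\langle\eta_\pm\rangle}
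=\frac{E[T_\pm^q\cdot T_\pm/U_\pm]}{E[T_\pm/U_\pm]}\le E[T_\pm^q].
$$

The moments of (13) telescope, and we find

$$
\frac{\langle H^2\rangle}{\langle H\rangle}
=\varepsilon\,\frac{\langle\eta_+^{q+1}\rangle}{\langle\eta_+\rangle}\,\frac{\langle\eta_-^{q+1}\rangle}{\langle\eta_-\rangle}\le\beta .
$$

Therefore

$$
\Gamma(H)\ge\Sigma\langle H^2\rangle\ge\Sigma\langle H\rangle^2>0, \tag{14}
$$

and (4) completes the proof. ∎

To finish the proof of Theorem 1, put $y=-x$ in (11). For even $n$ the quotient vanishes. For odd $n$ it equals $x^{n-1}$. Letting $x\to0$ in part (a) then requires $n-1\le2(2^{m-1}-1)$, that is, $n<2^m$.

Condition (11) fails for $e^x$ and $\tanh x$, because the quotient tends to zero in a tail. For a likelihood ratio $x>0$ with $g=x-1$, it fails for $\log x$ for the same reason. It holds for $x\log x$ with $q=1$, since $x\log x\ge x-1$ and $y\log y<0$ for $y<1<x$. The two directions of the Kullback–Leibler divergence thus behave differently.

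A correlation of known sign is not enough, even on a bounded range. On $[-1,1]$ with $g=x$, the function $f=\operatorname{sign}(x)e^{-1/|x|}$, $f(0)=0$, has $\beta>0$ for every nondegenerate law. It satisfies no condition $(L_q)$, so $\overline f$ cannot be outperformed at any sample size.

## VI. Estimators for Several Known Averages

Let $d$ be arbitrary. We call a subspace $W\ne\{0\}$ of $\mathbb R^d$ *usable* if, for every $P\in\mathcal P$,

$$
C\perp W\quad\Longrightarrow\quad \Sigma W=\{0\}. \tag{15}
$$

In words, $f$ can be uncorrelated with all variables $w\cdot g$, $w\in W$, only if these variables all vanish almost surely.

**Theorem 3.** *(a) If there is no usable subspace, then $\overline f$ cannot be outperformed for any $m$. This applies in particular if a single law in $\mathcal P$ has $C=0$ and positive definite $\Sigma$.*

*(b) Let $\mathcal X$ be a compact semialgebraic set, and let $f$ and $g$ be continuous and semialgebraic, for instance polynomials. If a usable subspace exists, then $\overline f$ can be outperformed for all sufficiently large $m$.*

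*Proof of (a).* We use mixtures with nested weights, reminiscent of stepwise Bayes arguments [14]. The expectation of an integrable random vector lies in the convex hull of its values [15]. Every law in $\mathcal P$ can therefore be replaced by a finite one with the same $C$ and $\Sigma$.

Start with $W_0=\mathbb R^d$. As long as $W_{j-1}\ne\{0\}$, choose a finite $Q_j\in\mathcal P$ that violates (15) for $W_{j-1}$, and put $W_j=W_{j-1}\cap\ker\Sigma(Q_j)$. The dimension drops at each step, so $W_J=\{0\}$ for some $J$.

Suppose that $c$ is safe and that $N=\overline f-c$ is nonzero at some $m$-tuple. Choose a finite $P_0\in\mathcal P$ with positive definite $\Sigma$ that has all entries of this tuple as atoms. Let $F$ be the union of the supports of $P_0,Q_1,\dots,Q_J$.

For a law $P$ with positive definite $\Sigma$, let $w_j(P)$ minimize $w^{\rm T}\Sigma w-2C\cdot w$ over $W_j$. Since $C(Q_j)\perp W_{j-1}$, the vector $w_{j-1}\big((1-t)Q_j+tP\big)$ minimizes

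$$
w^{\rm T}\Sigma(P)w-2C(P)\cdot w+\frac{1-t}{t}\,w^{\rm T}\Sigma(Q_j)w
$$

over $W_{j-1}$. As $t\to0$, the last term forces the minimizer toward $W_j$, and it converges to $w_j(P)$. Begin with $w_J(P_0)=0$ and apply this for $j=J,\dots,1$. We obtain laws $P\in\mathcal P$ with support exactly $F$ for which $w=w_0(P)=\Sigma^{-1}C$ is arbitrarily small.

For such a law, put $\rho=f-\langle f\rangle-w\cdot g$. Then $\langle\rho\rangle=0$ and $\langle\rho g\rangle=0$, so $(1+\tau\rho)P\in\mathcal P$ for small $|\tau|$. Differentiating $\langle N\rangle=0$ at $\tau=0$ gives $\langle N\overline\rho\rangle=0$. By (2),

$$
\langle N^2\rangle\le2\langle N\,w\cdot\overline g\rangle\le2|w|\,\max_F|g|\;\langle|N|\rangle .
$$

On the other hand, $\langle N^2\rangle\ge\nu\langle|N|\rangle>0$, where $\nu$ is the least nonzero value of $|N|$ on $F^m$. This is a contradiction for small $w$. ∎

*Proof of (b).* We need the Łojasiewicz inequality [16, Cor. 2.6.7]. If $\phi$ and $\psi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\psi$ vanishes wherever $\phi$ does, then $|\psi|^p\le M|\phi|$ for some integer $p\ge1$ and some $M>0$.

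Let $W$ be usable, let $g_W$ be the orthogonal projection of $g$ onto $W$, and put $v=|g_W|^2$. Consider the finite-dimensional space $\mathcal L$ of functions

$$
\alpha=(w\cdot g)f+w'\cdot g,\qquad w\in W,\ w'\in\mathbb R^d .
$$

On $\mathcal P$ they satisfy $\langle\alpha\rangle=w\cdot C$.

We first apply facial reduction [17]. Put $Z_0=\mathcal X$. If some $\alpha_j\in\mathcal L$ is nonnegative and not identically zero on $Z_{j-1}$, put $Z_j=Z_{j-1}\cap\{\alpha_j=0\}$ and continue. The dimension of $\mathcal L$ restricted to $Z_j$ decreases, so the procedure stops at some possibly empty set $Z_J$.

By separation, the convex cone generated by the vectors $(g(x),f(x)g_W(x))$, $x\in Z_J$, is then a linear space. Every point of $Z_J$ is therefore an atom of a finite law in $\mathcal P$ with $C\perp W$. By (15), $v$ vanishes on $Z_J$. Since $v\not\equiv0$, we have $J\ge1$.

In the rest of the proof, $\phi$ and $\psi$ denote nonnegative continuous semialgebraic functions that are not identically zero. Call $\phi$ *affordable* if some continuous $W$-valued pilot $H\not\equiv0$ satisfies

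$$
\langle\phi\rangle\langle|H|^2\rangle\le C\cdot\langle H\rangle\qquad\text{for all }P\in\mathcal P. \tag{16}
$$

Two rules produce new affordable functions.

*Rule 1. If $\phi$ is affordable and $\psi$ vanishes wherever $\phi$ does, then $\psi$ is affordable.*

Since $\psi$ is bounded, the Łojasiewicz inequality gives $\psi^{2^r}\le M\phi$ for some $r$ and $M$. The pilot $H/M$ shows that $\psi^{2^r}$ is affordable. It remains to halve the exponent $r$ times. If $H$ satisfies (16) for $\chi^2$, where $\chi$ is a power of $\psi$, take a fresh sample and put $H'=\chi(x_{k+1})H$. Then

$$
\langle\chi\rangle\langle|H'|^2\rangle=\langle\chi\rangle\langle\chi^2\rangle\langle|H|^2\rangle\le\langle\chi\rangle\,C\cdot\langle H\rangle=C\cdot\langle H'\rangle .
$$

This repeated squaring resembles the error bounds for facial reduction in [18].

*Rule 2. If $\phi$ is affordable and $\psi=\phi+\alpha$ with $\alpha\in\mathcal L$, then $\psi$ is affordable.*

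Let $\langle\alpha\rangle=w\cdot C$ with $w\in W$, and put $H'=H+|H|^2w$. Then

$$
C\cdot\langle H'\rangle\ge\langle\psi\rangle\langle|H|^2\rangle .
$$

The right side is positive for some finite law in $\mathcal P$, so $H'\not\equiv0$. As $H$ is bounded, $|H'|^2\le M|H|^2$ for some $M>0$. The pilot $H'/M$ satisfies (16) for $\psi$.

Now put $\sigma_j=|\alpha_1|+\dots+|\alpha_j|$, whose zero set is $Z_j$. We have $\sigma_1=\alpha_1$ and $\langle\alpha_1\rangle=w_1\cdot C$ for some $w_1\in W$. This expectation is positive for some law, so $w_1\ne0$. The constant pilot $w_1/|w_1|^2$ shows that $\sigma_1$ is affordable.

Suppose that $\sigma_{j-1}$ is affordable. The negative part $(\alpha_j)_-$ vanishes on $Z_{j-1}$, so Rule 1 applies to $\sigma_{j-1}+2(\alpha_j)_-$. Adding $\alpha_j$ gives $\sigma_j$, which is affordable by Rule 2. Hence $\sigma_J$ is affordable, and by Rule 1 so is $v$.

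For $H\in W$ we have $H^{\rm T}\Sigma H\le\langle v\rangle|H|^2$. The pilot that satisfies (16) for $v$ therefore has

$$
\Gamma(H)\ge\langle v\rangle\langle|H|^2\rangle\ge0 . \tag{17}
$$

The gain is positive for some finite law and for every law with support $\mathcal X$. ∎

Multichannel moments of an unbounded average-free signal are not covered by part (b). For them we have an exact answer at every sample size, which is proved in Appendix B.

**Theorem 4.** *Let $\mathcal X=\mathbb R^d$ and $g=x$, and let $f$ be a homogeneous polynomial of degree $n\ge1$. Then $\overline f$ can be outperformed if and only if $n$ is odd, $n<2^m$, and some linear form $\ell\ne0$ satisfies $\ell f\ge\ell^{n+1}$ on $\mathbb R^d$.*

The last condition confines the zeros of $f$ to one hyperplane. Among monomials, only odd powers of a single variable qualify. The two estimators $\overline{x^3}$ and $\overline{x^2z}$, both improved in [1] for Gaussian data, are therefore of different kinds. The first can be improved for all distributions. Every unbiased improvement of the second must lose for some distribution.

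## VII. The Variances of Safe Estimators

The constructions so far guarantee a gain, but possibly a small one. The natural target is the efficiency bound $\min_wV(f-w\cdot g)$ [8]. We now determine how close a safe estimator can come to it.

For $d=1$, suppose that (11) holds, with the positive sign after replacing $g$ by $-g$ if necessary. Define the tail slope

$$
s=\lim_{R\to\infty}s_R,\qquad s_R=\inf\{f(x)/g(x):|g(x)|>R\},
$$

where $\inf\emptyset=\infty$. By (11), $s>0$.

**Theorem 5.** *(a) Let $d=1$, assume (11) with the positive sign, and put $b=\min(\beta,2s)$. Every safe estimator satisfies*

$$
mV(c)\ge V(f-bg) \tag{18}
$$

*for every $m$ and every $P\in\mathcal P$ with $\Sigma>0$. There is a single sequence of safe estimators $c_m$ such that $mV(c_m)\to V(f-bg)$ for all these $P$.*

*(b) Under the assumptions of Theorem 3(b), there is a sequence of safe estimators such that $mV(c_m)\to\min_{w\in\mathbb R^d}V(f-w\cdot g)$ for every $P\in\mathcal P$ with support $\mathcal X$.*

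If $g$ is bounded or $f/g\to\infty$ in the tails, part (a) gives a dichotomy. Either the known average cannot be used safely at all, or it can be used safely with full asymptotic efficiency. Part (b) shows that one usable subspace makes all $d$ known averages available, including those outside that subspace.

*Proof of (18).* We may assume that $c$ is symmetric. By (6) and Jensen's inequality,

$$
mV(c)\ge V(f)-\Gamma(h)\ge V(f-\langle h\rangle g).
$$

The function $w\mapsto V(f-wg)$ is a convex quadratic with its minimum at $\beta$. It therefore suffices to show that $\langle h\rangle\le2s$ when $s<\infty$.

Choose points with $|g|\to\infty$ and $f/g\to s$, on which $g$ has one sign. Pair them with a fixed point where $g$ has the other sign. This gives two-point laws $Q_j\in\mathcal P$ with $\Sigma(Q_j)\to\infty$ and $\beta(Q_j)\to s$.

Put $p_j=\Sigma(Q_j)^{-1/2}$ and $P_j=(1-p_j)P+p_jQ_j$. Then $p_j\to0$ and $\beta(P_j)\to s$. By (7) and the Cauchy–Schwarz inequality,

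$$
(1-p_j)^{m-1}\langle h^2\rangle_P\le\langle h^2\rangle_{P_j}\le4\beta(P_j)^2 .
$$

Thus $\langle h^2\rangle_P\le4s^2$. ∎

The sequences $c_m$ are constructed in Appendix C. For $f=x^3$ we have $s=\infty$, and Table II compares the resulting limits. The simple estimator (1) already recovers most of the possible gain for Gaussian and uniform data.

**Table II.** Limit of $mV(c)$ for estimators of $\langle x^3\rangle$, for three symmetric laws of unit variance.

| Estimator | Gaussian | Uniform | Values $\pm1$ | Safe |
|---|---|---|---|---|
| $\overline{x^3}$ | 15 | 3.857 | 1 | yes |
| Gauss-optimal [1] | 6 | 2.057 | 4 | only for $m\le5$ |
| Estimator (1) | 7 | 0.657 | 1 | yes |
| Theorem 5 | 6 | 0.617 | 0 | yes |

## VIII. Conclusion

A known average can improve an unbiased estimate for every distribution at once exactly when the pointwise inequality (11) holds. The required number of samples is logarithmic in the exponent of that inequality. For moments of an average-free signal, the threshold is exactly $2^m>n$. Once a safe improvement exists, Theorem 5 gives the best asymptotic variance that is compatible with safety.

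Three limits should be kept in mind. For general $f$ and $g$, the least sample size is determined only within a factor of two. For several known averages on an unbounded range, our complete answer is restricted to the setting of Theorem 4. Finally, the estimators of Appendix C establish what is attainable and are not tuned for small samples, whereas (1) and (9) can be applied directly.

## Appendix A. Representation of Unbiased Estimators

We prove Lemma 1. Put $N=\overline f-c$, and let $F\subset\mathcal X$ be a finite set on which $g$ takes both signs. The homogeneous polynomial

$$
\sum_{x_1,\dots,x_m\in F}N(x_1,\dots,x_m)\,p_{x_1}\cdots p_{x_m}
$$

vanishes for all positive $p$ with $\sum_xg(x)p_x=0$. These $p$ form a nonempty open subset of a hyperplane, so the polynomial is divisible by $\sum_xg(x)p_x$.

Let $h$ be the symmetric coefficient array of the quotient. The quotient is unique, so the arrays obtained from different sets $F$ agree where they overlap. Comparing coefficients gives (5) on all of $\mathcal X^m$.

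Fix $y$ with $g(y)\ne0$. Let $N_r$ and $h_r$ denote $N$ and $h$ with all but $r$ arguments set equal to $y$. For $0\le r<m$, equation (5) gives

$$
(m-r)\,g(y)\,h_r(x_1,\dots,x_r)=mN_r(x_1,\dots,x_r)-\sum_{j=1}^rg(x_j)\,h_{r-1}\big((x_i)_{i\ne j}\big).
$$

By induction, $h=h_{m-1}$ is measurable.

Suppose that $c$ has finite variance throughout $\mathcal P$. Mixing $P$ with a finite law that has an atom at $y$ shows that every $N_r$ is square integrable under $P$. The same induction then shows that $h$ is square integrable.

Finally, expanding (5) and using $\langle g\rangle=0$ yields

$$
m\langle N\overline f\rangle=C\langle h\rangle,\qquad 
m\langle N^2\rangle=\Sigma\langle h^2\rangle+(m-1)\langle u^2\rangle .
$$

This proves (6). ∎

## Appendix B. Multichannel Moments

We prove Theorem 4. Suppose first that the three conditions hold. Then $|f|\ge|\ell|^n$, so $\langle\ell^{2n}\rangle<\infty$ on $\mathcal P$. Use the pilot of Section IV with $\ell(x_j)$ in place of $x_j$, and use $\ell$ as the known average. By (10),

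$$
\langle\ell^2\rangle\langle H^2\rangle\le\langle\ell^{n+1}\rangle\langle H\rangle\le\langle\ell f\rangle\langle H\rangle .
$$

The gain is therefore nonnegative, and it is positive when $\langle\ell^2\rangle>0$.

Conversely, let a symmetric estimator $c$ outperform $\overline f$, and put $N=\overline f-c$. By Theorem 3(a), no law in $\mathcal P$ has both $C=0$ and positive definite $\Sigma$. The uniform law on the unit vectors $\pm e_i$ would have these properties for even $n$. Hence $n$ is odd.

The vectors $f(x)x$ cannot generate $\mathbb R^d$ as a convex cone. If they did, some finite law with atoms at all $e_i$ would have $\langle fx\rangle=0$, and its symmetrization under $x\mapsto-x$ would again be an excluded law. So some linear form $\ell\ne0$ satisfies $\ell f\ge0$. By continuity, $f$ vanishes on the hyperplane $Z=\{\ell=0\}$.

We show that $c$ remains safe for finite laws when only $\langle\ell\rangle=0$ is known. Let $P$ be a law with finite support $F$ and $\langle\ell\rangle=0$. For $y\in Z$, spread mass $1/2$ uniformly over $F\cup(-F)$ and put mass $1/4$ at each of $\pm y$. This law belongs to $\mathcal P$, and its value of $\langle f^2\rangle$ does not depend on $y$.

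Since (2) implies $\langle N^2\rangle\le4\langle f^2\rangle$, the function $N$ is bounded on $(F\cup\{y\})^m$, uniformly in $y\in Z$. Now apply (2) to

$$
(1-\tau)P+\tau\delta_y\in\mathcal P,\qquad y=-\frac{1-\tau}{\tau}\langle x\rangle_P\in Z .
$$

Letting $\tau\to0$ shows that (2) holds for $P$.

The proof of Theorem 2(a) therefore applies with $g=\ell$. For the pair $\pm x$ with $\ell(x)>0$, it gives

$$
f(x)/\ell(x)\ge\varepsilon\min\{1,\ell(x)^2\}^{2^{m-1}-1}.
$$

Letting $x\to0$ along a ray gives $n<2^m$. Taking $\ell(x)=1$ and using homogeneity gives $\ell f\ge\varepsilon\ell^{n+1}$ on $\mathbb R^d$. Replacing $\ell$ by $\varepsilon^{1/n}\ell$ removes the constant. ∎

## Appendix C. Construction of Efficient Safe Estimators

The idea is to use an efficient pilot only after the data have shown that a safe pilot is gaining enough to cover its risk.

**Lemma 2.** *Let $H_0,B_1,B_2,\dots$ be bounded pilots, and let $K$ be a statistic of finitely many samples with values in $[0,1]$. Suppose that for every $P\in\mathcal P$ there is $\omega\ge0$ such that*

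$$
\Gamma(H_0)\ge\omega\langle K\rangle^2,\qquad \Gamma(B_R)\ge-\omega R^{-5}\quad\text{for all }R .
$$

*Then there are safe estimators $c_m$ such that, whenever $\langle K\rangle>0$,*

$$
\limsup_m\, mV(c_m)\le V(f)-\liminf_R\,\Gamma(B_R).
$$

*Proof.* Evaluate $K$ on $R$ disjoint blocks of samples that are not used by $B_R$. Let $I_R$ be the indicator that at least two of the $R$ values are $\ge1/R$. Markov's inequality and a union bound give $\langle I_R\rangle\le R^4\langle K\rangle^2$. Also, $\langle I_R\rangle\to1$ if $\langle K\rangle>0$.

Put $H_R=(1-1/R)I_RB_R+H_0/R$. By concavity and independence,

$$
\Gamma(H_R)\ge\Big(1-\frac1R\Big)\langle I_R\rangle\,\Gamma(B_R)+\frac1R\,\Gamma(H_0)\ge0 .
$$

Let $R=R(m)$ tend to infinity so slowly that $H_R$ uses $o(m)$ samples. Take $c_m=c_{H_R}$, and take $c_m=\overline f$ while $m$ is too small for any $H_R$. The claim follows from (4). ∎

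*Attainment in Theorem 5(a).* Condition (11) gives $f(x)>f(y)$ whenever $g(x)>0>g(y)$. After subtracting a constant from $f$, which changes neither $\beta$ nor $s$, we may assume that $fg\ge0$.

Take $H_0=K$ to be the pilot (13), and put $\omega=\Sigma$. By (14), the first condition of Lemma 2 holds, and $\langle K\rangle>0$ when $\Sigma>0$. Define

$$
\phi=\min(fg,R)\,\mathbf 1_{\{|g|\le R\}},\qquad \psi=g^2\,\mathbf 1_{\{|g|\le R\}} .
$$

Let $\hat\phi$ and $\hat\psi$ be their means over $2R^{13}$ samples, and put

$$
B_R=\min\Big\{R,\ 2s_R,\ \frac{(\hat\phi-1/R)_+}{\hat\psi+1/R}\Big\}.
$$

By the Bienaymé–Chebyshev inequality, both means are within $1/R$ of their expectations, except on an event of probability at most $R^{-7}$. Outside that event,

$$
B_R\langle\psi\rangle\le\langle\phi\rangle,\qquad 
B_R\langle g^2\mathbf 1_{\{|g|>R\}}\rangle\le2\langle fg\,\mathbf 1_{\{|g|>R\}}\rangle .
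$$

Adding these gives $B_R\Sigma\le2C$, so $2CB_R-\Sigma B_R^2\ge0$. On the exceptional event, this expression is at least $-\Sigma R^2$. Hence $\Gamma(B_R)\ge-\Sigma R^{-5}$.

For fixed $P$ with $\Sigma>0$, we have $\langle\phi\rangle\to C$ and $\langle\psi\rangle\to\Sigma$. So $B_R\to b$ uniformly outside the exceptional event. That event contributes at most $(R+b)^2R^{-7}$ to $\langle(B_R-b)^2\rangle$. Therefore

$$
\Gamma(B_R)\to2Cb-\Sigma b^2=V(f)-V(f-bg).
$$

Lemma 2 and (18) give the asserted limit. ∎

*Proof of Theorem 5(b).* Let $H_0$ be the pilot in (17), and take $\omega=1$. Put $K=\kappa\,v(x_{k+1})|H_0|^2$, where $0<\kappa\le1$ is small enough that $K\le1$. Then $\Gamma(H_0)\ge\langle K\rangle\ge\langle K\rangle^2$, and $\langle K\rangle>0$ for every law with support $\mathcal X$.

Let $\hat C$ and $\hat\Sigma$ be the means of $fg$ and $gg^{\rm T}$ over $k_R$ samples. Let $B_R$ be the maximizer of least norm of $2\hat C\cdot w-w^{\rm T}\hat\Sigma w$ over $|w|\le R$. Since $f$ and $g$ are bounded, the expected supremum of the difference between this objective and $\Gamma(w)$ is $O(R^2k_R^{-1/2})$, uniformly in $P$. For sufficiently large $k_R$, independent of $P$, we thus have

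$$
\Gamma(B_R)\ge\max_{|w|\le R}\Gamma(w)-R^{-5}\ge-R^{-5}.
$$

Lemma 2 gives $\limsup mV(c_m)\le\min_wV(f-w\cdot g)$. The reverse inequality follows from (4), because no pilot gains more than the best constant $w$. ∎
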